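\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newenvironment{proof}[1][Proof]{\textbf{#1. }}{\ \rule{0.5em}{0.5em}}
\newcommand{\Sp}{\mathbf S}
\newcommand{\R}{\mathbf R}
\newcommand{\E}{\mathbf E}
\journal{}

\begin{document}
\begin{frontmatter}

\title{Sparsity and crystallization of needlet kernel bridge estimates for spherical data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For $l^q$ regularization with the needlet kernel on the sphere $\Sp^d$, it has been argued that $q$ hardly affects the learning rate and may therefore be chosen for sparsity. This paper asks how sparse the estimates with $0<q<1$ are, and which sample points they select. We prove that the effective number of coefficients, divided by the dimension of the hypothesis space, converges to a constant $\sigma_{d,q}$ that depends on nothing but $d$ and $q$. On $\Sp^2$, for all $q$ close enough to $1$, this constant is $\sqrt3/(2\pi)$ and the estimate crystallizes: out of a random design, it selects points that locally form a triangular lattice. For $d\geq4$ and $q<(d-3)/(d-1)$, cancellation between coefficients makes the estimate sparser than every lattice, including $E_8$ and the Leech lattice. In high dimensions the effect of $q$ is exponential: $\sigma_{d,q}$ is at least $2^{-(0.401+o(1))d}$ as $q\to1$, while it lies between $2^{-d}$ and $32d\,2^{-d}$ as $q\to0$.
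\end{abstract}

\end{frontmatter}

\section{Introduction}

Regression problems with predictors on a sphere arise in geophysics, cosmology and computer graphics. The data sets are often large, and a kernel estimate has one term for each observation. One would like most of these terms to be negligible. A standard way to achieve this is to penalize the $l^q$ quasi-norm of the coefficients with $0<q<1$, which gives the kernel bridge estimate.

Lin \cite{Lin2015} studied this scheme for the needlet kernel of Narcowich, Petrushev and Ward \cite{NPW}. The conclusion there, as in \cite{LXZF,LZFX} for other kernels, is that all values of $q$ lead to almost the same learning rate, so that $q$ can be selected by a criterion such as sparsity. The sparsity itself is not determined. Indeed, the proof compares the estimate with a random cubature formula that uses the whole sample. For general kernels, Shi et al.\ \cite{SHFS} later gave upper bounds for the proportion of nonzero coefficients, and Wang et al.\ \cite{WSZ} studied the sparsity of minimal $l^q$ interpolants. To our knowledge, neither a sharp constant nor the geometry of the selected points has been found for such an estimate.

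The aim of this paper is to find both. We first show that the effective number of coefficients is asymptotically $\sigma_{d,q}$ times the dimension of the hypothesis space. The constant $\sigma_{d,q}$ comes from a variational problem for signed measures on $\R^d$ with a spectral gap. It does not depend on the regression function, the design density, the noise or the needlet filter.

Every lattice sphere packing gives a competitor in this variational problem, and the linear programming method of Cohn and Elkies \cite{CE} limits what positive measures can achieve. The coefficients of the estimate, however, may have either sign and any size. Our main results describe the effect of this freedom. On $\Sp^2$, for $q$ near $1$, it is of no use, and the selected points converge locally to a triangular lattice. For $d\geq4$ and small $q$ it defeats every lattice. In high dimensions it gains an exponential factor over all positive measures, and as $q\to0$ it comes within a factor $O(d)$ of the lower bound given by linear algebra. Thus $q$ has an exponentially large effect on sparsity in a regime where all these estimates satisfy the same error bound.

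The paper is organized as follows. Section 2 presents the needlet kernel and the variational problem. Section 3 gives the limit theorem for the sparsity, and Section 4 studies the role of $q$. The proofs are in Section 5. The last section discusses open questions and related work.

\section{The needlet kernel and its flat limit}

Let $d\geq2$, let $\omega$ be the surface measure of $\Sp^d\subset\R^{d+1}$, and let $\Pi_N^d$ be the space of spherical polynomials of degree at most $N$. We write $B$ for the open unit ball of $\R^d$, $\kappa_d$ for its volume, and $\hat\phi(\xi)=\int\phi(u)e^{-2\pi iu\cdot\xi}du$. The spectrum of $\phi$ is the support of $\hat\phi$. Throughout,
$$
0<q<1,\qquad p:=1-q .
$$
As $N\to\infty$,
\begin{equation}\label{dim}
\dim\Pi_N^d=(1+o(1))\,\kappa_d|\Sp^d|\,(N/2\pi)^d .
\end{equation}

A smooth function $\eta:[0,\infty)\to[0,1]$ is admissible if it equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. The corresponding needlet kernel is
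$$
K_n(x\cdot x')=\sum_{k\geq0}\eta\Big(\frac kn\Big)\frac{D_k^d}{|\Sp^d|}P_k^{d+1}(x\cdot x'),
$$
where $D_k^d$ is the dimension of the space of spherical harmonics of degree $k$, and $P_k^{d+1}$ is the Legendre polynomial with $P_k^{d+1}(1)=1$. Convolution with $K_n$ reproduces $\Pi_n^d$, and $K_n*f\to f$ uniformly for continuous $f$ \cite{NPW}.

\begin{lemma}\label{LOC}
Let $\eta$ be admissible, $c>0$ and $h=2\pi c/n$. For every $A>0$ there is $C$, independent of $n$, such that
$$
h^d|K_n(\cos\theta)|\leq C(1+\theta/h)^{-A},\qquad 0\leq\theta\leq\pi .
$$
Moreover, $h^dK_n(\cos(h|u|))\to K_\infty(u)$ locally uniformly on $\R^d$, where $K_\infty$ is the Schwartz function with $\hat K_\infty(\xi)=\eta(|\xi|/c)$.
\end{lemma}

The inequality is the localization estimate of \cite{BD,NPW}. The limit is the convergence of a Riemann sum. It follows from $D_k^d/|\Sp^d|=(1+o(1))(2\pi)^{-d}|\Sp^{d-1}|k^{d-1}$ and the Mehler--Heine formula, by which $P_k^{d+1}(\cos(t/k))$ tends, locally uniformly in $t$, to the mean of $e^{it\theta_1}$ over $\theta\in\Sp^{d-1}$.

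We now define the variational problem, which makes sense for all $d\geq1$. Let $\Xi=\{(u_i,b_i)\}$ be a point process in $\R^d\times(\R\setminus\{0\})$, with repetitions allowed. Suppose that $\Xi$ is stationary, that is, its law is invariant under translations of the positions $u_i$. Put
$$
I_q(\Xi):=\E\sum_{u_i\in[0,1)^d}|b_i|^q,\qquad \mu:=\sum_ib_i\delta_{u_i}.
$$
Since $t\mapsto t^q$ is subadditive, stationarity gives
\begin{equation}\label{campbell}
\E\Big(\sum_i|b_i\phi(u_i)|\Big)^q\leq\E\sum_i|b_i|^q|\phi(u_i)|^q=I_q(\Xi)\int|\phi|^q .
\end{equation}
So if $I_q(\Xi)<\infty$, then $\mu$ is almost surely a tempered measure. We call $\Xi$ a \emph{flat cubature} if $I_q(\Xi)<\infty$ and, almost surely, $\hat\mu=\delta_0$ on $B$. This means that $\int\phi\,d\mu=\int\phi\,du$ for every Schwartz function $\phi$ with spectrum in $B$. Define
$$
\gamma_{d,q}:=\inf\{I_q(\Xi):\Xi\mbox{ is a flat cubature in }\R^d\},\qquad
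\sigma_{d,q}:=\gamma_{d,q}^{1/p}/\kappa_d .
$$
Replacing each $(u_i,b_i)$ by $(u_i/t,b_i/t^d)$ turns $B$ into $tB$ and multiplies $I_q$ by $t^{dp}$.

As an example, translate a lattice of covolume $v$ uniformly at random and give each point the weight $v$. Then $I_q=v^{-p}$. By Poisson summation, this is a flat cubature exactly when the dual lattice has no nonzero vector in $B$. In that case the balls of diameter $1$ centered on the dual lattice form a packing of density $2^{-d}\kappa_dv$. This duality is classical in sampling theory \cite{PM}. If $\Delta_d^{\rm L}$ is the largest density of a lattice packing, the best lattice therefore gives
\begin{equation}\label{lattice}
\sigma_{d,q}\leq2^{-d}/\Delta_d^{\rm L}.
\end{equation}

A \emph{certificate} is a real radial Schwartz function $F$ on $\R^d$ with $F\leq0$ outside $B$, $\hat F\geq0$ and $\hat F(0)=1$. The Cohn--Elkies bound $\Delta_d^{\rm LP}\geq\Delta^{\rm L}_d$ is the infimum of $2^{-d}\kappa_dF(0)$ over all certificates \cite{CE}. We use the following known results.

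\begin{lemma}\label{CERT}
{\rm(i)} \cite{Via,CKMRV} $\Delta_8^{\rm LP}=\Delta_8^{\rm L}=\pi^4/384$ and $\Delta_{24}^{\rm LP}=\Delta_{24}^{\rm L}=\pi^{12}/12!$.

{\rm(ii)} \cite{KL,CZ} $\Delta_d^{\rm LP}\leq2^{-(0.599+o(1))d}$ as $d\to\infty$.

{\rm(iii)} \cite[Theorem 1.1 and Sections 4--5]{OAI} In $\R^2$ there is a certificate with $F(0)=2/\sqrt3$. Its transform $\hat F$ vanishes only at points $u$ where $\frac34|u|^2$ is a positive integer.
\end{lemma}

Part (iii) is taken from a recent computer-assisted preprint. It is used only in Theorem \ref{T2}, and the description of the zeros serves only to identify the limiting lattice.

\section{Sparsity of the kernel bridge estimate associated with the needlet kernel}

Let ${\bf z}=(x_i,y_i)_{i=1}^m$ be independent samples from a distribution $\rho$ on $\Sp^d\times[-M,M]$. Denote the marginal of the predictor by $\rho_X$, the norm of $L^2_{\rho_X}$ by $\|\cdot\|_\rho$, and the regression function by $f_\rho$. We assume that $\rho_X$ has a density bounded above and below by positive constants, and that $f_\rho$ is a nonzero element of the $L^2$ Sobolev space of order $r>d/2$. In particular, $f_\rho$ is continuous.

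Fix an admissible $\eta$ that is positive on $[0,2)$. The reproducing kernel Hilbert space of $K_n$ is then $\mathcal H_K=\Pi_{2n-1}^d$. For $a\in\R^m$ put $f_a(x)=\sum_ia_iK_n(x_i\cdot x)$. The kernel bridge estimate of \cite{Lin2015} is $f_{{\bf z},\lambda,q}=f_{\hat a}$, where $\hat a$ is any measurable choice of
\begin{equation}\label{KRS}
\hat a\in\arg\min_{a\in\R^m}\Big\{\frac1m\sum_{i=1}^m(f_a(x_i)-y_i)^2+\lambda\sum_{i=1}^m|a_i|^q\Big\}.
\end{equation}
Put $h=\pi/n$ and $\tau=\lambda h^{-dp}$. We let $m\to\infty$, with $n$ and $\lambda$ chosen so that
\begin{equation}\label{regime}
\frac{n^d\log m}{m}\to0,\qquad\tau\to0,\qquad\frac{n^{-2r}+n^d/m}{\tau}\to0 .
\end{equation}

We measure sparsity by the effective number of coefficients
$$
\mathcal N_q(a):=|\Sp^d|\left(\frac{\sum_i|a_i|^q}{\int|f_\rho|^qd\omega}\right)^{1/p}.
$$
To explain the name, suppose that $a_i=|\Sp^d|f_\rho(x_i)/k$ at $k$ equidistributed points and $a_i=0$ elsewhere. Then $\mathcal N_q(a)=(1+o(1))k$. Conversely, for any $a$, the inequalities of Stechkin and H\"older show that the entries outside the $k$ largest have $l^1$ norm at most $(\mathcal N_q(a)/k)^{p/q}\|f_\rho\|_{L^1(\omega)}$.

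\begin{theorem}\label{T1}
Let $d\geq2$ and $0<q<1$. Under the above assumptions,
$$
\frac{\|f_{{\bf z},\lambda,q}-f_\rho\|_\rho^2}{\tau}\to0\qquad\mbox{and}\qquad
\frac{\mathcal N_q(\hat a)}{\dim\mathcal H_K}\to\sigma_{d,q}
$$
in probability. Moreover, if $N\to\infty$ and $N^d\log m=o(m)$, then the minimum of $\sum_i|w_i|^q$ over all real weights with $\sum_iw_iP(x_i)=\int P\,d\omega$ for every $P\in\Pi_N^d$ equals
\begin{equation}\label{cub}
(1+o_P(1))\,|\Sp^d|^q\big(\sigma_{d,q}\dim\Pi_N^d\big)^{p}.
\end{equation}
\end{theorem}

The first limit shows that (\ref{regime}) includes well tuned estimates. If $n$ is of order $m^{1/(2r+d)}$, then $\tau$ may exceed the minimax rate $m^{-2r/(2r+d)}$ by a factor that grows arbitrarily slowly. For instance, $\tau$ may be the accuracy $(m/\log m)^{-2r/(2r+d)}$ of \cite{Lin2015}. Our $\lambda$ is of order $n^{d(q-1)}\tau$, which is larger than the value $m^{q-1}\tau$ used in the proofs there. The reason is (\ref{cub}): the best cubature formula on the sample costs a constant times $N^{dp}$, whereas a formula spread evenly over the sample costs a constant times $m^p$.

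\section{The selected points and the role of $q$}

To describe the selected points, we look at the sphere from a random position, at the scale $h$. Let $O$ be a Haar distributed orthogonal matrix of order $d+1$, independent of the data. Define
$$
\exp_O(u):=O\Big(\frac{\sin|u|}{|u|}u,\ \cos|u|\Big)\quad(u\in\R^d,\ |u|<\pi),\qquad x:=\exp_O(0).
$$
The \emph{local view} of a coefficient vector $a$ is the point process
$$
\Xi(a):=\big\{\big(h^{-1}\exp_O^{-1}(x_i),\ h^{-d}a_i\big):a_i\neq0\big\}.
$$
Configurations carry the vague topology of $\R^d\times(\R\setminus\{0\})$, so points whose rescaled coefficients tend to zero disappear in the limit.

\begin{theorem}\label{T2}
There is an absolute constant $q_0<1$ such that the following holds for $d=2$ and $q_0<q<1$, under the assumptions of Theorem \ref{T1}. Put $v=2/\sqrt3$.

{\rm(i)} $\sigma_{2,q}=\sqrt3/(2\pi)$.

{\rm(ii)} Let $\Lambda$ be a triangular lattice of covolume $v$, rotated and translated uniformly at random, independently of $x$. The conditional law of $(x,\Xi(\hat a))$ given ${\bf z}$ converges weakly, in probability, to the law of
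$$
\big(x,\ \{(u,vf_\rho(x)):u\in\Lambda\}\big),
$$
where the configuration is empty if $f_\rho(x)=0$.

{\rm(iii)} If $f_\rho$ has no zeros and $0<t<v\min|f_\rho|$, then
$$
\#\{i:|\hat a_i|>th^2\}=\Big(\frac{2\sqrt3}{\pi}+o_P(1)\Big)n^2,
$$
and the other coefficients carry a fraction $o_P(1)$ of $\sum_i|\hat a_i|^q$.
\end{theorem}

In words, near most points of $\Sp^2$ the estimate keeps a triangular array of samples with spacing $2\pi/(\sqrt3\,n)$. The coefficient of a kept sample is asymptotically the local value of $f_\rho$ times the area of its hexagonal cell. The spacing is the same where the design is dense and where it is thin, and the same for large and for small nonzero values of $f_\rho$. No sign constraint or separation condition is imposed in (\ref{KRS}).

The picture changes in higher dimensions. Let
$$
\alpha_q:=\max_{0\leq t\leq1}t(1-t^2)^{p/2}=\left(\frac{p^{\,p}}{(1+p)^{1+p}}\right)^{1/2},
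$$
which increases from $1/2$ to $1$ as $q$ goes from $0$ to $1$.

\begin{theorem}\label{T3}
Let $d\geq2$ and $0<q<1$.

{\rm(i)} $2^{-d}\leq\sigma_{d,q}\leq16\cdot2^{1/p}\,d\,\alpha_q^d$.

{\rm(ii)} If $d\geq4$ and $q<(d-3)/(d-1)$, then $\sigma_{d,q}<2^{-d}/\Delta_d^{\rm L}$.

{\rm(iii)} $\liminf_{q\to1}\sigma_{d,q}\geq2^{-d}/\Delta_d^{\rm LP}$.

{\rm(iv)} Suppose that $\sigma_{d,q}<2^{-d}/\Delta_d^{\rm LP}$ and $f_\rho>0$. Under the assumptions of Theorem \ref{T1}, there is $c>0$ such that, with probability tending to $1$, the negative coefficients carry at least a fraction $c$ of $\sum_i|\hat a_i|^q$.
\end{theorem}

Parts (i) and (iii), together with Lemma \ref{CERT}, give
$$
2^{-d}\leq\limsup_{q\to0}\sigma_{d,q}\leq32d\,2^{-d},\qquad
\liminf_{q\to1}\sigma_{d,q}\geq2^{-(0.401+o(1))d}.
$$
So the sparsity for small $q$ is determined up to a factor $32d$, and it is exponentially better than for $q$ near $1$. In contrast, the exponential order of the lattice value in (\ref{lattice}) is the lattice sphere packing problem.

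For $d=8$ and $d=24$, part (iii) and (\ref{lattice}) show that $\sigma_{d,q}$ tends to the value of the $E_8$ or Leech lattice as $q\to1$. By (ii), these lattices are not optimal when $q<5/7$ and $q<21/23$, respectively. The hypothesis of (iv) holds in these two ranges. It also holds for all large $d$ when $q\leq3/4$, since $\alpha_{3/4}<2^{-0.45}$. In all these cases the estimate relies on negative coefficients even when $f_\rho$ is a positive constant.

\section{Proofs}

\subsection{Proof of Theorem \ref{T1}}

The proof has three parts. We first transfer flat cubatures to the sphere. We then show that local views of accurate kernel expansions converge to multiples of flat cubatures. Finally we compare the estimate with the transferred formula. We write
$$
\mathcal P(a):=h^{dp}\sum_i|a_i|^q,
$$
so that the penalty in (\ref{KRS}) is $\tau\mathcal P(a)$. The following lemma on positive cubature is from \cite{MNW,NPW}.

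\begin{lemma}\label{POS}
There are $c_0,C>0$, depending only on $d$, with the following property. Every $c_0/N$-separated set $Y\subset\Sp^d$ with covering radius at most $2c_0/N$ carries weights $0\leq c_y\leq CN^{-d}$ that integrate $\Pi_{3N}^d$ exactly.
\end{lemma}

\begin{proposition}\label{UPPER}
Let $X_N\subset\Sp^d$ be finite sets with covering radius $o(1/N)$, and let $\varphi\geq0$ be continuous. For large $N$ there are real weights $(w_x)_{x\in X_N}$ that integrate $\Pi_N^d$ exactly and satisfy
$$
\limsup_{N\to\infty}\Big(\frac{2\pi}N\Big)^{dp}\sum_{x\in X_N}|w_x|^q\varphi(x)\leq\gamma_{d,q}\int\varphi\,d\omega .
$$
\end{proposition}

\begin{proof}
Fix $0<\epsilon<1/2$ and a flat cubature $\Xi$ with $I_q(\Xi)\leq\gamma_{d,q}+\epsilon$. Let $L_N$ be the needlet kernel of an admissible function supported in $[0,1+\epsilon]$. In this proof we put $h=2\pi/((1+2\epsilon)N)$. The limit $L_\infty$ from Lemma \ref{LOC} then has integral $1$ and spectrum in $B$.

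By Vitali's covering theorem, we can choose finitely many disjoint small open caps, and continuous functions $0\leq\chi_j\leq1$ compactly supported in them, such that $\chi=\sum_j\chi_j$ satisfies $\int(1-\chi)^qd\omega\leq\epsilon$. Let $\exp_j$ be normal coordinates at the center of the $j$th cap, with Jacobian $J$. We take the caps so small that $J\geq1-\epsilon$ on them. Put $G_j=(\chi_j\circ\exp_j)J$, extended by zero to $\R^d$. Let ${\rm pr}_N$ map each point of the sphere to a nearest point of $X_N$. Define a random finite measure on $X_N$ by
$$
\mu_N:=h^d\sum_j\sum_ib_iG_j(hu_i)\,\delta_{{\rm pr}_N\exp_j(hu_i)} .
$$
By (\ref{campbell}) and $J^q\leq J/(1-\epsilon)$,
\begin{equation}\label{main cost}
\E\,h^{dp}\sum_{x\in X_N}|\mu_N\{x\}|^q\varphi(x)\leq\frac{I_q(\Xi)}{1-\epsilon}\int\varphi\,d\omega+o(1).
\end{equation}

We claim that
\begin{equation}\label{claim}
\sup_{x\in\Sp^d}\E|L_N*\mu_N(x)-\chi(x)|^q\to0 .
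\end{equation}
It is enough to treat a single $j$ along a convergent sequence $x_N\to x$. The contribution of the $j$th cap to $L_N*\mu_N(x_N)$ is $\int\Phi_N\,d\mu$, where
$$
\Phi_N(u)=G_j(hu)\,h^dL_N\big(x_N\cdot{\rm pr}_N\exp_j(hu)\big).
$$
If $x\notin{\rm supp}\,\chi_j$, then $\int|\Phi_N|^q\to0$ by localization, and (\ref{campbell}) applies.

Otherwise $x_N=\exp_j(y_N)$ for large $N$, with $y_N\to y$. Let $E$ be the differential of $\exp_j$ at $y$, written in an orthonormal frame. The map ${\rm pr}_N$ moves points by $o(h)$, and $\exp_j$ is bi-Lipschitz onto the cap. Hence Lemma \ref{LOC} gives
$$
\Phi_N(u+y_N/h)\to\Phi(u):=G_j(y)L_\infty(Eu),
$$
with a common majorant $C_A(1+|u|)^{-A}$ for every $A$. So the convergence holds in $L^q$. The singular values of $E$ are $1$ and $\sin|y|/|y|$. Thus $E$ is a contraction, and the spectrum of $\Phi$ lies in $B$. Every translate of $\Phi$ therefore has $\mu$-integral $G_j(y)/J(y)=\chi_j(x)$. Now (\ref{campbell}) proves (\ref{claim}).

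Next we make the formula exact. Let $Y$ be a maximal $c_0/N$-separated subset of $X_N$, and let $c_y$ be the weights from Lemma \ref{POS}. Put
$$
R_N:=1-L_N*\mu_N\in\Pi_{2N}^d,\qquad w:=\mu_N+\sum_{y\in Y}c_yR_N(y)\delta_y .
$$
For $P\in\Pi_N^d$ we have $L_N*P=P$, and so
$$
\sum_yc_yR_N(y)P(y)=\int R_NP\,d\omega=\int P\,d\omega-\int P\,d\mu_N .
$$
Thus $w$ is exact on $\Pi_N^d$. By (\ref{claim}), the separation of $Y$ and the continuity of $\chi$,
$$
\E\,h^{dp}\sum_y|c_yR_N(y)|^q\leq CN^{-d}\sum_y(1-\chi(y))^q+o(1)\leq C\epsilon+o(1),
$$
with $C$ independent of $\epsilon$. Combine this with (\ref{main cost}), and choose a realization whose cost is at most the mean. Letting $\epsilon\to0$ slowly with $N$ finishes the proof.
\end{proof}

For the lower bound we average over the point of view and pass to a stationary limit. This is the method used by Sandier and Serfaty \cite{SS} for vortex lattices.

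\begin{proposition}\label{LOWER}
Let $f$ be continuous. Consider a deterministic sequence of centers and coefficient vectors $a$ such that $n\to\infty$, $\mathcal P(a)$ is bounded and $f_a\to f$ in $L^2(\omega)$. Then the laws of $(x,\Xi(a))$ are tight. For any subsequential limit $(x,\Xi)$ and almost every $x$, the conditional process $\Xi_x$ is stationary and isotropic, and satisfies $\hat\mu=f(x)\delta_0$ on $B$. Along that subsequence,
\begin{equation}\label{liminf}
\liminf\mathcal P(a)\geq\int I_q(\Xi_x)\,d\omega(x)\geq\gamma_{d,q}\int|f|^qd\omega .
\end{equation}
The first inequality remains true if, on both sides, one counts only the rescaled coefficients in a given open subset of $\R\setminus\{0\}$.
\end{proposition}

\begin{proof}
Write $\Xi(a)=\{(u_i,b_i)\}$. Each $O^{-1}x_i$ is uniform on the sphere, and the exponential map has Jacobian at most $1$. So $u_i$ has density at most $h^d/|\Sp^d|$. Since $\mathcal P(a)=h^d\sum_i|b_i|^q$, every $\phi\geq0$ satisfies
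\begin{equation}\label{intensity}
\E\sum_i|b_i|^q\phi(u_i)\leq\frac{\mathcal P(a)}{|\Sp^d|}\int\phi .
\end{equation}
The expected number of points in each compact set is therefore bounded, which gives tightness.

Fix $t\in\R^d$. Multiply $O$ on the right by the rotation that moves the north pole through the angle $h|t|$ in the direction $t$. This preserves the law of $O$ and moves $x$ by $h|t|$. It changes the local coordinates by a map that converges locally uniformly to $u\mapsto u-t$. Hence the law of $(x,\Xi)$ is invariant under translations of $\Xi$. Orthogonal maps that fix the pole give isotropy in the same way. Using a countable dense set of motions, we obtain both properties for $\Xi_x$, for almost every $x$.

For continuous $\phi\geq0$, the sum in (\ref{intensity}) is lower semicontinuous in the vague topology, also when $b_i$ is restricted to an open set. This proves the first inequality in (\ref{liminf}) and its restricted form.

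It remains to pass to the limit in
$$
f_a(x)=\sum_ib_i\,h^dK_n(\cos(h|u_i|)).
$$
By Lemma \ref{LOC} and (\ref{intensity}), the sum of the terms with $|u_i|>R$ has $q$th absolute moment at most $C/R$. Among the terms with $|u_i|\leq R$, those with $|b_i|<s$ have expected absolute sum at most $C_Rs^p$. The probability that any of them has $|b_i|>1/s$ is at most $C_Rs^q$. The same bounds hold for the limit process, with the kernel $K_\infty$. We may therefore insert a continuous cutoff with compact support in $(u,b)$, pass to the limit, and remove the cutoff. It follows that $(x,\Xi(a),f_a(x))$ converges in law to $(x,\Xi,K_\infty*\mu(0))$.

Since $f_a\to f$, we have $K_\infty*\mu(0)=f(x)$ almost surely. By stationarity and continuity, $K_\infty*\mu$ is identically $f(x)$. As $\hat K_\infty(\xi)=\eta(2|\xi|)$ is positive on $B$, we obtain $\hat\mu=f(x)\delta_0$ on $B$. If $f(x)\neq0$, dividing the weights by $f(x)$ gives a flat cubature. This proves the second inequality in (\ref{liminf}).
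\end{proof}

We can now prove Theorem \ref{T1}. Let $\|\cdot\|_m$ be the empirical $L^2$ norm. With probability tending to $1$, the sample has covering radius at most $C(\log m/m)^{1/d}=o(1/n)$, and
\begin{equation}\label{MZ}
\|g\|_\rho^2\leq2\|g\|_m^2\qquad\mbox{for all }g\in\mathcal H_K .
\end{equation}
The first fact is a union bound over a net. The second is the matrix Chernoff bound \cite[Theorem 1]{CDL}, which applies because $\|g\|_\infty^2\leq Cn^d\|g\|_\rho^2$ on $\mathcal H_K$.

Fix $0<\epsilon<1$. Put $k=\lfloor\epsilon n/2\rfloor$ and $P=K_k*f_\rho\in\Pi_{2k}^d\subset\Pi_n^d$. Then $P\to f_\rho$ uniformly and $\|P-f_\rho\|_\rho\leq C_\epsilon n^{-r}$. Apply Proposition \ref{UPPER} to the sample, with $N=2n+2k$ and $\varphi=|f_\rho|^q+\epsilon$. Since that proposition holds for every sequence of sets, its bound is uniform over samples with the above covering radius. As in \cite{Lin2015}, the coefficients $a_i^*=w_{x_i}P(x_i)$ satisfy $f_{a^*}=K_n*P=P$. With probability tending to $1$,
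$$
\mathcal P(a^*)\leq\gamma_{d,q}\int|f_\rho|^qd\omega+C\epsilon .
$$

Let $e$ be the orthogonal projection of the vector $(y_i-P(x_i))_i$ onto the space of sample values of functions in $\mathcal H_K$. Then
$$
\E\|e\|_m^2\leq\|f_\rho-P\|_\rho^2+M^2\dim\mathcal H_K/m=o(\tau).
$$
Comparing $\hat a$ with $a^*$ in (\ref{KRS}) gives
$$
\|f_{\hat a}-P\|_m^2+\tau\mathcal P(\hat a)\leq\tau\mathcal P(a^*)+2\|e\|_m\|f_{\hat a}-P\|_m ,
$$
and hence
\begin{equation}\label{basic}
\frac1{2\tau}\|f_{\hat a}-P\|_m^2+\mathcal P(\hat a)\leq\gamma_{d,q}\int|f_\rho|^qd\omega+C\epsilon+o_P(1).
\end{equation}
By (\ref{MZ}), $f_{\hat a}\to f_\rho$ in $L^2(\omega)$ in probability. We apply Proposition \ref{LOWER} along almost surely convergent subsequences. Since $\epsilon$ is arbitrary, we obtain
\begin{equation}\label{limit}
\mathcal P(\hat a)\to\gamma_{d,q}\int|f_\rho|^qd\omega\qquad\mbox{in probability}.
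\end{equation}
By (\ref{dim}), this is the second limit in the theorem. Inserting (\ref{limit}) into (\ref{basic}) and using (\ref{MZ}) gives the first.

The upper bound in (\ref{cub}) is Proposition \ref{UPPER} with $\varphi=1$. The lower bound is Proposition \ref{LOWER} with $n=\lfloor N/2\rfloor$, because an exact formula satisfies $f_w=1$. This completes the proof of Theorem \ref{T1}.

\subsection{Proof of Theorem \ref{T2}}

The Cohn--Elkies argument is quadratic and needs positive weights. A flat cubature may have negative weights, and need not have a finite first moment. We therefore apply the argument to a bounded positive part of $\mu$. This part no longer has a spectral gap, and the main task is to bound the resulting loss linearly by the $l^q$ cost of the discarded points. For later use we work in any dimension $d\geq2$.

Let $F$ be a certificate, $v=F(0)$ and $7/8\leq q<1$. The constants in this subsection do not depend on $q$ or on the flat cubature $\Xi$. Tile $\R^d$ by unit cubes, shifted by an independent uniform vector. For a cube $Q$, put $S_Q=\sum_{u_i\in Q}|b_i|$. Call $Q$ \emph{heavy} if $S_Q>T$, where $T\geq1$ will be fixed below. Call a point \emph{wild} if its weight is negative or its cube is heavy, and \emph{tame} otherwise.

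Let $\beta$ be the value of $I_q$ on the wild points. Let $\nu$ be the part of $\mu$ carried by the tame points. It is a stationary positive measure with mass at most $T$ in each cube. Denote its mean mass per unit volume by $\bar\nu$. We also fix an even, strictly positive Schwartz function $\psi$ with integral $1$ and spectrum in $B$. One is obtained by convolving the square of a suitable band-limited function with a Gaussian.

\begin{lemma}\label{MASS}
If $T$ is large enough, depending only on $d$, then $\bar\nu\geq1-\beta/2$.
\end{lemma}

\begin{proof}
We have $\int\psi\,d\mu=1$, and every wild point of positive weight lies in a heavy cube. Let $\psi^*(u)$ be the supremum of $\psi$ within distance $\sqrt d$ of $u$. Then
\begin{align*}
1-\int\psi\,d\nu&\leq\min\Big\{1,\sum_{Q\ {\rm heavy}}S_Q\sup_Q\psi\Big\}
\leq\sum_{Q\ {\rm heavy}}\big(S_Q\sup_Q\psi\big)^{1/2}\\
&\leq T^{1/2-q}\sum_{i\ {\rm wild}}|b_i|^q\psi^*(u_i)^{1/2}.
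\end{align*}
Taking expectations gives $1-\bar\nu\leq CT^{-3/8}\beta$.
\end{proof}

Fix such a $T$. Write $\nu_0=\nu-du$, and let $\Sigma$ be its spectral measure. By the Bochner--Schwartz theorem, this is the positive tempered measure with
$$
\E\big[\phi_1*\nu_0(0)\,\overline{\phi_2*\nu_0(0)}\big]=\int\hat\phi_1\overline{\hat\phi_2}\,d\Sigma
$$
for all Schwartz functions $\phi_1,\phi_2$.

\begin{lemma}\label{LEAK}
If $d=2$, then $\int F\,d\Sigma\leq C_1\beta$. In every dimension, for each $\epsilon>0$, we have $\int F\,d\Sigma\leq\epsilon+C_\epsilon\beta$.
\end{lemma}

\begin{proof}
Choose nonnegative radial functions $\vartheta_j\in C_c^\infty(B)$, $j\geq0$, whose sum is $1$ on $B$. We take $\vartheta_j(\xi)=\vartheta(2^j(1-|\xi|))$ for $j\geq1$, with a fixed $\vartheta$ supported in $[1/4,1]$. Since $F$ is Lipschitz and $F\leq0$ outside $B$,
\begin{equation}\label{shells}
F\leq C\sum_{j\geq0}2^{-j}\vartheta_j\qquad\mbox{on }\R^d .
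\end{equation}
Let $\hat\phi_j=\vartheta_j$ and $R=2^j$. The standard kernel estimate for Bochner--Riesz means gives, for every $A$,
$$
|\phi_j(u)|\leq C_AR^{-1}(1+|u|)^{-(d-1)/2}(1+|u|/R)^{-A}.
$$
It follows from the asymptotic expansion of the Fourier transform of the sphere and integration by parts in the radial variable; see \cite[Chapters VIII--IX]{Stein}.

Put $Z_j=\phi_j*\nu_0(0)$. Since $\nu$ has mass at most $T$ per cube, $|Z_j|\leq CR^{(d-1)/2}$. On the other hand, $\phi_j$ has spectrum in $B$, so that $Z_j=-\phi_j*(\mu-\nu)(0)$. Applying (\ref{campbell}) to the wild points, we get
$$
\E|Z_j|^q\leq\beta\int|\phi_j|^q\leq C\beta R^{d-q(d+1)/2}.
$$
Together these two bounds give $\E|Z_j|\leq C\beta R^{(d-1)/2+dp}$.

Let $\phi$ be a real even Schwartz function with $\hat\phi=1$ on $B$. Then $|\phi*\nu_0(0)|\leq C$. Hence $\Sigma(B)\leq C$ and
\begin{equation}\label{shell bound}
\int\vartheta_j\,d\Sigma=\E\big[Z_j\,\phi*\nu_0(0)\big]\leq C\beta\,2^{j((d-1)/2+dp)} .
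\end{equation}
For $d=2$ the exponent $(d-1)/2+dp$ is at most $3/4$, so the series obtained from (\ref{shells}) converges. This is the first claim. For the second, use (\ref{shell bound}) when $j\leq j_0$ and $\Sigma(B)\leq C$ when $j>j_0$, with $j_0$ large.
\end{proof}

\begin{proposition}\label{MASTER}
Let $U:=\E\sum b_ib_j\hat F(u_i-u_j)\geq0$, where the sum is over tame points $i\neq j$ with $u_i\in[0,1)^d$. Then
\begin{equation}\label{master}
v^pI_q(\Xi)\geq1+\Big(v^p-\frac12\Big)\beta+\frac pv\Big(U-\int F\,d\Sigma\Big).
\end{equation}
The inequality is strict unless all tame weights equal $v$ almost surely.
\end{proposition}

\begin{proof}
Let $S$ be the mean of $\sum_{\rm tame}b_i^2$ per unit volume. The integral of $\hat F$ against the reduced second moment measure of $\nu$ is $S+U$. Subtracting $(2\bar\nu-1)\,du$ from that measure gives the reduced second moment measure of $\nu_0$, whose Fourier transform is $\Sigma$. Since $\int\hat F=v$,
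$$
S+U=(2\bar\nu-1)v+\int F\,d\Sigma .
$$
By convexity, $t^{-p}\geq1+p-pt$ for $t>0$, with equality only at $t=1$. Taking $t=b/v$ and multiplying by $b>0$, we get $v^pb^q\geq(1+p)b-pb^2/v$. Summing over the tame points yields
\begin{align*}
v^pI_q(\Xi)&\geq v^p\beta+(1+p)\bar\nu-\frac pvS\\
&=v^p\beta+q\bar\nu+p+\frac pv\Big(U-\int F\,d\Sigma\Big).
\end{align*}
Now apply Lemma \ref{MASS}.
\end{proof}

We now take $d=2$ and the certificate of Lemma \ref{CERT}(iii), so that $v=2/\sqrt3>1$. By Lemma \ref{LEAK} and (\ref{master}),
$$
v^pI_q(\Xi)\geq1+\Big(\frac12-C_1p\Big)\beta+\frac pvU .
$$
Choose $q_0\geq7/8$ such that $C_1p<1/2$ for $q>q_0$. Then $I_q(\Xi)\geq v^{-p}$. The triangular lattice of covolume $v$ attains this value, because its dual has minimal distance $1$. Hence $\sigma_{2,q}=1/(\pi v)$, which is (i).

Suppose that $I_q(\Xi)=v^{-p}$. Then $\beta=U=0$ and all weights equal $v$. By Lemma \ref{CERT}(iii), almost surely $\frac34|u_i-u_j|^2$ is a positive integer whenever $i\neq j$. We conclude by an integrality argument, as in \cite[Section 8]{CE}.

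Let $X$ be the set of positions. Since $\psi*\mu=1$, the set $X$ has density $1/v$. Fix $u_0\in X$, and let $\Gamma$ be the group generated by $X-u_0$. By polarization, the form $\frac34|u|^2$ is integer valued on $\Gamma$. So $\Gamma$ is discrete, and the density of $X$ shows that it is a lattice of covolume at most $v$. A positive definite integral binary form has discriminant at most $-3$, with equality only if it is equivalent to $j^2+jk+k^2$. Here this says that $\Gamma$ has covolume at least $v$, with equality only if it is triangular. Thus $\Gamma$ is a triangular lattice of covolume $v$, and
$$
v\sum_{u\in u_0+\Gamma}\psi(u)=1=v\sum_{u\in X}\psi(u).
$$
Since $\psi>0$, we obtain $X=u_0+\Gamma$.

By (\ref{limit}) and passage to almost surely convergent subsequences, it suffices to prove (ii) and (iii) for a deterministic sequence as in Proposition \ref{LOWER}, with $f=f_\rho$ and $\mathcal P(a)\to v^{-p}\int|f_\rho|^qd\omega$. Both inequalities in (\ref{liminf}) are then equalities. So, for almost every $x$, the process $\Xi_x$ is empty if $f_\rho(x)=0$. Otherwise it is a translated triangular lattice of covolume $v$, with weights $vf_\rho(x)$. These translated lattices form a compact homogeneous space of the Euclidean group, which carries only one invariant probability measure. All subsequential limits therefore coincide, and (ii) follows.

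For (iii), consider the measures $h^2\sum_i|b_i|^q\delta_{b_i}$ on $\R\setminus\{0\}$, where $b_i=h^{-2}a_i$. Let $\mathcal M$ be the image of $v^{-p}|f_\rho|^q\omega$ under $x\mapsto vf_\rho(x)$. The total masses converge to that of $\mathcal M$. By the last assertion of Proposition \ref{LOWER}, the lower limit of the mass of each open set is at least its $\mathcal M$-mass. Hence the measures converge weakly to $\mathcal M$. Integrating $|b|^{-q}{\bf 1}_{\{|b|>t\}}$ gives
$$
h^2\,\#\{i:|b_i|>t\}\to4\pi/v .
$$
Integrating ${\bf 1}_{\{|b|\leq t\}}$ gives the remaining claim. This completes the proof of Theorem \ref{T2}.

\subsection{Proof of Theorem \ref{T3}}

The upper bounds come from one construction. We start with a lattice that is too coarse, so that some of its frequencies fall inside $B$. Each of these frequencies is then cancelled by a modulated flat cubature of one dimension less. The cost of cancelling $\xi$ is governed by the section of $B$ through $\xi$ perpendicular to $\xi$, which is small when $\xi$ is near the boundary or $d$ is large.

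\begin{lemma}\label{CANCEL}
For $d\geq2$ and every lattice $\Gamma\subset\R^d$ of covolume $V$,
\begin{equation}\label{cancel}
\gamma_{d,q}\leq V^p+\gamma_{d-1,q}\sum_{\xi\in\Gamma\cap B,\ \xi\neq0}(1-|\xi|^2)^{(d-1)p/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $t$ be uniform modulo the dual lattice $\Gamma^*$. The measure
$$
\mu_0=V^{-1}\sum_{u\in\Gamma^*+t}\delta_u
$$
is stationary and has cost $I_q=V^p$. By Poisson summation, it equals the distribution $\sum_{\xi\in\Gamma}e^{2\pi i\xi\cdot(u-t)}$.

Fix a flat cubature $\Xi'$ in $\R^{d-1}$. For each pair $\pm\xi$ of nonzero points of $\Gamma\cap B$, write $\R^d=\R\xi\oplus\xi^\perp$ and let $\mu_\xi$ be the product of two independent measures. On $\R\xi$ we take a uniformly shifted progression with spacing $1/2$ and weights $1/2$. On $\xi^\perp$ we take a copy of $\Xi'$, rescaled so that its spectral gap has radius $(1-|\xi|^2)^{1/2}$. All these choices are independent of each other and of $t$. The cost of $\mu_\xi$ is
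$$
2^p(1-|\xi|^2)^{(d-1)p/2}I_q(\Xi').
$$

The transform $\hat\mu_\xi$ is supported on the hyperplanes $2j\xi/|\xi|+\xi^\perp$, $j\in\mathbf Z$. Those with $j\neq0$ miss the balls $B\pm\xi$. The hyperplane $\xi^\perp$ meets each of these balls in the open ball of radius $(1-|\xi|^2)^{1/2}$ about $0$. Hence $\hat\mu_\xi=\delta_0$ on $B\pm\xi$. It follows that the measure $2\cos(2\pi\xi\cdot(u-t))\mu_\xi$ and the function $2\cos(2\pi\xi\cdot(u-t))$ have the same Fourier transform on $B$. Therefore
$$
\mu=\mu_0-\sum_{\{\pm\xi\}}2\cos(2\pi\xi\cdot(u-t))\,\mu_\xi
$$
satisfies $\hat\mu=\delta_0$ on $B$. It is stationary, because a translation preserves the joint law of $t$ and the $\mu_\xi$. The modulation multiplies the cost of $\mu_\xi$ by at most $2^q$, and $2^q2^p=2$ is the number of vectors in a pair. Taking the infimum over $\Xi'$ gives (\ref{cancel}).
\end{proof}

\medskip
\emph{Proof of the upper bound in (i).} By Siegel's mean value theorem \cite{Siegel}, the average of $\sum_{\xi\in\Gamma\setminus\{0\}}\phi(\xi)$ over lattices of covolume $V$ is $V^{-1}\int\phi$. Thus, for every $V>0$,
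\begin{equation}\label{recursion}
\gamma_{d,q}\leq V^p+\frac{\gamma_{d-1,q}}V\,d\kappa_d\int_0^1\big(t(1-t^2)^{p/2}\big)^{d-1}dt .
\end{equation}
Write $\alpha=\alpha_q\geq1/2$. The logarithm of $t(1-t^2)^{p/2}$ has second derivative at most $-1$ on $(0,1)$. So the integral in (\ref{recursion}) is at most
$$
\alpha^{d-1}\sqrt{2\pi/(d-1)}\leq4\alpha^{d-1}/\sqrt d .
$$
The inequality $\Gamma(s+\frac12)\leq\sqrt s\,\Gamma(s)$ for the gamma function gives $\kappa_{d-1}/\kappa_d\leq\sqrt{(d+1)/(2\pi)}\leq\sqrt d/2$.

Put $g_d=\gamma_{d,q}/(\kappa_d\alpha^d)^p$, and take $V=16d\kappa_d\alpha^d$ in (\ref{recursion}). Then
$$
g_d\leq(16d)^p+g_{d-1}\Big(\frac{\kappa_{d-1}}{\alpha\kappa_d}\Big)^p\frac1{4\alpha\sqrt d}\leq(16d)^p+\frac12g_{d-1}.
$$
The integer lattice gives $\gamma_{1,q}\leq1$, so $g_1\leq1$. By induction, $g_d\leq2(16d)^p$. Since $\sigma_{d,q}=g_d^{1/p}\alpha^d$, the upper bound follows.

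\medskip
\emph{Proof of the lower bound in (i).} Let $Y(x)$ be the vector of values at $x$ of an orthonormal basis of $\Pi^d_{\lfloor N/2\rfloor}$, and let $D$ be the dimension of this space. The addition formula gives $|Y(x)|^2=D/|\Sp^d|$. Weights that are exact on $\Pi_N^d$ satisfy $\sum_iw_iY(x_i)Y(x_i)^T={\rm Id}$. The $q$th power of the Schatten $q$-quasi-norm is subadditive \cite{McC}. Therefore
$$
D\leq(D/|\Sp^d|)^q\sum_i|w_i|^q .
$$
Since $D/\dim\Pi_N^d\to2^{-d}$, comparison with (\ref{cub}) gives $\sigma_{d,q}\geq2^{-d}$.

\medskip
\emph{Proof of (ii).} Let $\Gamma_0$ be a densest packing lattice with minimal distance $1$. Its covolume is $V_0=2^{-d}\kappa_d/\Delta_d^{\rm L}$. For small $s>0$, the nonzero points of $(1-s)\Gamma_0$ in $B$ are just its shortest vectors. So (\ref{cancel}) gives
$$
\gamma_{d,q}\leq V_0^p(1-s)^{dp}+Cs^{(d-1)p/2}.
$$
The hypothesis means that $(d-1)p/2>1$. The right side is therefore less than $V_0^p$ for small $s$.

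\medskip
\emph{Proof of (iii).} Fix a certificate and $\epsilon>0$. By Lemma \ref{LEAK} and (\ref{master}),
$$
v^pI_q(\Xi)\geq1-\frac{p\epsilon}v+\Big(v^p-\frac12-\frac{pC_\epsilon}v\Big)\beta .
$$
The coefficient of $\beta$ is positive when $p$ is small. Hence $\liminf_{q\to1}\gamma_{d,q}^{1/p}\geq v^{-1}e^{-\epsilon/v}$. Let $\epsilon\to0$ and optimize over the certificate.

\medskip
\emph{Proof of (iv).} Suppose that the claim fails. By (\ref{limit}), we can select a deterministic sequence of realizations as in Proposition \ref{LOWER} for which $\mathcal P(a)\to\gamma_{d,q}\int f_\rho^q\,d\omega$ and the share of the negative coefficients tends to $0$. That proposition then yields a flat cubature with positive weights and $I_q=\gamma_{d,q}$.

For this cubature, the identity $\psi*\mu=1$ bounds the mass of every unit cube by a constant. We may thus repeat the proof of Proposition \ref{MASTER} with $\nu=\mu$, $\beta=0$ and $\bar\nu=1$. Lemma \ref{MASS} is not needed, so this is valid for all $0<q<1$. Now $\Sigma(B)=0$, and hence $\int F\,d\Sigma\leq0$. We obtain $\gamma_{d,q}\geq F(0)^{-p}$ for every certificate, that is, $\sigma_{d,q}\geq2^{-d}/\Delta_d^{\rm LP}$. This contradiction completes the proof of Theorem \ref{T3}.

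\section{Conclusion and discussion}

We have shown that the needlet kernel bridge estimate solves a geometric optimization problem at the scale of the kernel. On $\Sp^2$, for $q$ near $1$, the solution is the triangular lattice, and the estimate finds this lattice inside a random sample. In high dimensions, a small $q$ uses cancellation to become exponentially sparser than any lattice. Hence choosing $q$ for sparsity, as suggested in \cite{Lin2015}, makes a large difference in high dimensions. On $\Sp^2$ it makes little difference, since (\ref{lattice}) and Theorem \ref{T3}(i) give $1/4\leq\sigma_{2,q}<0.276$ for all $0<q<1$.

Our results have several limits. They concern global minimizers of the nonconvex problem (\ref{KRS}), with $d$ fixed as $m\to\infty$, and they give no rate for the convergence of the sparsity. They count significant coefficients; the small coefficients in Theorem \ref{T2}(iii) are not shown to be exactly zero. We have not computed $q_0$, and we do not know whether Theorem \ref{T2} holds for all $0<q<1$. Nor do we know whether the $E_8$ and Leech lattices are exactly optimal for some fixed $q<1$, because the series in Lemma \ref{LEAK} diverges for $d\geq3$.

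We end by comparing our results with earlier work on cubature.

\begin{remark}
For positive weights, the problem of minimizing $\sum_iw_i^q$ over spherical cubature formulas was introduced by Hang and Wang \cite{HW}. Putterman \cite{Put} extended the classical bounds on the number of nodes to that problem, and the lower bound $2^{-d}$ in Theorem \ref{T3}(i) is a signed counterpart of such a bound. Linear programming bounds for designs go back to Delsarte, Goethals and Seidel \cite{DGS} and Yudin \cite{Yudin}. When there are no wild points, Proposition \ref{MASTER} is their argument in the Euclidean form of \cite{CE}. Flat cubatures with equal weights are known in physics as stealthy point processes \cite{TZS}. Signed formulas with few nodes were constructed by Hinrichs and Novak \cite{HN} in the opposite regime, where the degree is fixed and the dimension grows. The new ingredients here concern signed weights at high degree. Lemma \ref{LEAK} shows that they cannot help in the plane when $q$ is near $1$, and Lemma \ref{CANCEL} shows how much they help in higher dimensions.
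\end{remark}

\end{document}
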